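\documentclass[oneside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\operatorname{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\SD}{S_{\mathrm{D}}}
\newcommand{\SU}{S_{\mathrm{U}}}

\title{A Simple Proof of Sample-Optimal PAC Learning of\\ Halfspaces with Malicious Noise}
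\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a homogeneous halfspace in $\R^d$ with malicious noise when the clean instances are isotropic log-concave. Shen~(2021) proved that error $\epsilon$ can be reached in polynomial time, at noise rate $\Omega(\epsilon)$, from $\tilde{O}(d/\epsilon)$ samples. We give a short and elementary proof of this theorem. The learner is a batch Perceptron that applies one quadratic test to each mistake before using it. A determinant computation shows that the accepted mistakes have a small second moment, whatever the input. As a result, the proof needs no matrix concentration, uniform convergence, convex programming, or localization to a band. It also removes the logarithmic factors, giving the optimal sample complexity $O((d+\log\frac1\delta)/\epsilon)$. A short additional argument gives the same bound for nasty noise from a single batch of samples, which answers a question of Shen.
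\end{abstract}

\section{Introduction}\label{sec:intro}

The Perceptron~\cite{Ros58} learns a halfspace by adding misclassified samples to its weight vector. This rule breaks down if an adversary can choose some of the instances, since one long vector can undo all earlier progress. We show that a small repair suffices for optimal guarantees in the following model of Valiant~\cite{Val85}.

\begin{definition}[Malicious noise]\label{def:malicious}
A distribution $D$ on $\R^d$ and a unit vector $w^*$ are hidden from the learner, and $\eta\in[0,\frac12)$ is the noise rate. Independently of the past, each call to the oracle is \emph{clean} with probability $1-\eta$ and \emph{dirty} otherwise. A clean call returns $(x,\sign(w^*\cdot x))$ for a fresh $x\sim D$. A dirty call returns a pair in $\R^d\times\{-1,1\}$ chosen by a computationally unbounded adversary who knows $D$, $w^*$, the history, and the learner's state.
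\end{definition}

The goal is to find $w$ for which $\err_D(w):=\Pr_{x\sim D}(\sign(w\cdot x)\neq\sign(w^*\cdot x))$ is at most $\epsilon$. Noise rates of order $\epsilon$ are the most one can hope to tolerate~\cite{KL93}. For isotropic log-concave $D$, Klivans, Long and Servedio~\cite{KLS09} tolerated the rate $\Omega(\epsilon^3/\log^2(d/\epsilon))$ in polynomial time. Awasthi, Balcan and Long~\cite{ABL17} reached $\Omega(\epsilon)$ with a sample size cubic in $d$, and Shen~\cite{She21a} showed that their algorithm needs only $\tilde O(d/\epsilon)$ samples. That proof adds matrix concentration to an analysis that already has several layers. We therefore ask: \emph{can optimal noise tolerance and sample complexity be derived directly from pointwise bounds on the density?}

They can, under the same assumption as in those works.

\begin{assumption}\label{as:x}
$D$ has a log-concave density on $\R^d$, mean zero, and identity covariance.
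\end{assumption}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and an algorithm with the following guarantee under Assumption~\ref{as:x}. Given $\epsilon,\delta\in(0,1)$ and a malicious oracle of rate $\eta\le c\epsilon$, the algorithm draws $O\big((d+\log\frac1\delta)/\epsilon\big)$ samples, runs in time $\poly(d,\frac1\epsilon,\log\frac1\delta)$, and with probability at least $1-\delta$ returns $\tilde w$ with $\err_D(\tilde w)\le\epsilon$.
\end{theorem}

This contains the main theorem of \cite{She21a}, whose sample bound is $\frac d\epsilon\polylog(d,\frac1\epsilon,\frac1\delta)$. The bound above matches the lower bound for learning without noise~\cite{BL13}. Our main contribution is the proof. The only results it imports are standard facts about log-concave marginals of dimension at most three (Lemma~\ref{lem:logconcave}).

\subsection{Extension to the nasty noise model}

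Bshouty, Eiron and Kushilevitz~\cite{BEK02} let the adversary delete samples as well.

\begin{definition}[Nasty noise]
When the learner asks for $N$ samples, $N$ independent clean samples are drawn and shown to the adversary. It overwrites up to $\eta N$ of them as it wishes, and the learner receives the result.
\end{definition}

\begin{theorem}\label{thm:nasty}
Theorem~\ref{thm:main} also holds for nasty noise, with a smaller constant $c$ and an algorithm that calls the oracle only once.
\end{theorem}

The corresponding result of \cite{She21a} uses $O(\log\frac1\epsilon)$ calls, and that paper asks whether one call suffices. The proof of Theorem~\ref{thm:main} does not depend on this extension.

\subsection{Related works}

The closest works are \cite{She21a} and its sequel \cite{She23}. The sequel obtains near-optimal sample complexity in nearly linear time by combining localization with approximate matrix multiplicative weights. We do not match that running time. For nasty noise, Diakonikolas, Kane and Stewart~\cite{DKS18} obtain error $O(\eta)$ under the Gaussian distribution from polynomially many samples.

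Most of our ingredients have precedents. Outlier removal was paired with the Perceptron in \cite{BFKV96}. Averaging after spectral outlier removal, with the dirty part bounded by Cauchy--Schwarz, is from \cite{KLS09}. Perceptron and gradient steps on the sphere were analyzed under label noise in \cite{YZ17,DKTZ20,She21b}, and descent along robustly estimated gradients in \cite{PSBR18,DKK19}. The second moment of misclassified or small-margin samples is used in \cite{DKM19,DIM26}. Our uneven division of the failure probability among phases follows \cite{BL13}.

The filter is modeled on the moving upper barrier of Batson, Spielman and Srivastava~\cite{BSS12}, which was applied to random vectors in \cite{SV13} and to online row sampling in \cite{CMP16}. We analyze it with a determinant potential, a device familiar from \cite{CCG05,CMP16}. Scoring outliers by a quadratic form of bounded trace appears in \cite{DHL19}. What we add is this particular filter, and the observation that running it on the Perceptron's mistakes proves the whole theorem.

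\medskip
\noindent{\bfseries Notations.}
We identify a sample $(x,y)$ with the vector $z=yx$, so every clean sample has $w^*\cdot z\ge0$. We call $z$ a \emph{mistake} of $w$ if $w\cdot z\le0$. Norms are Euclidean, and $\preceq$ is the positive semidefinite order. Sets of samples are counted with multiplicity. Running time counts operations on real numbers. All named constants are absolute; Appendix~\ref{app:constants} lists them.

\medskip
\noindent{\bfseries Roadmap.}
Section~\ref{sec:mal} proves Theorem~\ref{thm:main}, with the routine computations in Appendix~\ref{app:mal}. Section~\ref{sec:nasty} and Appendix~\ref{app:nasty} prove Theorem~\ref{thm:nasty}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:logconcave} states the density bounds.

\section{Learning with Malicious Noise}\label{sec:mal}

Assumption~\ref{as:x} is in force from now on.

\subsection{The approach of \cite{ABL17,She21a}}

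In each phase, the earlier algorithm keeps the instances in a band around the current hyperplane. It weights them by solving a convex feasibility problem with the ellipsoid method, and then minimizes a weighted hinge loss. Feasibility is proved from a second moment bound in the band, a truncation of norms, and the matrix Chernoff inequality. Progress is proved by comparing the weighted loss with the clean empirical loss, passing to the expected loss by uniform convergence, bounding the loss of $w^*$, and separately bounding the error outside the band.

We use none of these steps, for two reasons. First, \emph{every} clean mistake pushes the Perceptron in the right direction. So nothing has to be estimated: it is enough to keep a constant fraction of the mistakes that push noticeably, and to limit the harm done by dirty ones. Second, if samples are tested as they arrive, then a clean sample is independent of the test it faces. Markov's inequality then shows that it is likely to pass.

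\subsection{Our results and techniques}

The learner is Algorithm~\ref{alg:main}, and its update direction is computed by Algorithm~\ref{alg:filter}. The matrix $B$ is a budget for the second moment. Each accepted sample spends some of it, and it is refilled when it runs low.

\begin{algorithm}[ht]
\caption{Perceptron Tolerating Malicious Noise}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Step size $\gamma$, number of phases $K$, and batch sizes $N_k$, as set below.
\STATE $w_0\gets0$.
\FOR{$k=1,\dots,K$}
\STATE Let $g$ be the output of Algorithm~\ref{alg:filter} on $w_{k-1}$ and $N_k$ new samples.
\STATE $w_k\gets(w_{k-1}+\gamma g)/\norm{w_{k-1}+\gamma g}$ (any unit vector if the denominator is $0$).
\ENDFOR
\RETURN $\tilde w=w_K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Online Filter}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE Vector $w$, samples $z_1,\dots,z_N$, constant threshold $L>0$.
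\STATE $S\gets\emptyset$, \ $B\gets2d\,I$.
\FOR{$z=z_1,\dots,z_N$}
\IF{$w\cdot z\le0$ and $z\trans B^{-1}z\le L$}
\STATE \emph{Accept:} add $z$ to $S$ and set $B\gets B-zz\trans/(2L)$.
\STATE \emph{Refill:} while $\tr B^{-1}>3$, set $B\gets B+I$.
\ENDIF
\ENDFOR
\RETURN $g=(I-ww\trans)\,\frac1N\sum_{z\in S}z$.
\end{algorithmic}
\end{algorithm}

Call $w$ \emph{admissible} if $w=0$, or if $w$ is a unit vector with $w\cdot w^*\ge0$. For such $w$ put
\[
\Delta:=(I-ww\trans)w^*,\qquad s:=\norm{\Delta}.
\]
If $w=0$ then $s=1$. Otherwise $s=\sin\theta$, where $\theta\le\pi/2$ is the angle between $w$ and $w^*$, and
\begin{equation}\label{eq:s}
s^2\le\norm{w-w^*}^2=2(1-\cos\theta)\le2s^2 .
\end{equation}
The following guarantee for one phase is the main step.

\begin{theorem}\label{thm:phase}
There are absolute constants $L,C_2\ge1$ with the following property. Let $w$ be admissible, $\nu\ge\eta$, and $\nu N\ge d$. On $N$ new samples from the malicious oracle, with probability at least $1-3e^{-\nu N}$, the output of Algorithm~\ref{alg:filter} satisfies
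\begin{equation}\label{eq:g}
w^*\cdot g\ge s^2/C_2-C_2\nu^2\qquad\text{and}\qquad\norm g^2\le C_2(s^2+\nu^2).
\end{equation}
\end{theorem}

We need two lemmas. The first is deterministic, and it is the reason that the sample size is linear in $d$.

\begin{lemma}\label{lem:filter}
On any input, Algorithm~\ref{alg:filter} keeps $B$ positive definite and adds $I$ at most $|S|$ times. Moreover, $\tr B^{-1}\le3$ whenever a sample is tested, and
\[
\sum_{z\in S}zz\trans\preceq2L\,(2d+|S|)\,I .
\]
\end{lemma}

\begin{proof}
Accepting $z$ replaces $B$ by $B^{1/2}(I-aa\trans)B^{1/2}$, where $a=B^{-1/2}z/\sqrt{2L}$ has $\norm a^2\le\frac12$. This keeps $B$ positive definite and multiplies $\det B$ by at least $\frac12$. Adding $I$ multiplies $\det B$ by $\det(I+B^{-1})\ge1+\tr B^{-1}>4$. At any moment, if $I$ has been added $m$ times, then
\begin{equation}\label{eq:B}
0\prec B=(2d+m)I-\frac1{2L}\sum_{z\in S}zz\trans ,
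\end{equation}
and therefore
\[
4^m\,2^{-|S|}\le\frac{\det B}{(2d)^d}\le\Big(1+\frac m{2d}\Big)^d\le e^{m/2}\le2^m .
\]
Hence $m\le|S|$, and \eqref{eq:B} gives the matrix inequality. The trace bound holds at the start and whenever the refill loop ends.
\end{proof}

The second lemma describes the clean mistakes of an admissible $w$. Each of them satisfies
\begin{equation}\label{eq:sign}
\Delta\cdot z=w^*\cdot z-(w\cdot w^*)(w\cdot z)\ge0 .
\end{equation}
Call a clean mistake \emph{useful} if $\Delta\cdot z\ge s/20$. The mistakes fill a double wedge of angle $\theta$, and integrating the density over it gives the following (Appendix~\ref{app:wedge}).

\begin{lemma}\label{lem:wedge}
There is an absolute constant $C_1\ge1$ such that, for admissible $w$ and a clean sample $z$,
\[
\Pr(w\cdot z\le0)\le C_1s,\qquad
\EXP\big[zz\trans\ind{w\cdot z\le0}\big]\preceq C_1s\,I,\qquad
\Pr(z\text{ is useful})\ge s/C_1 .
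\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Take $L=6C_1^2$. Let $\SD$ and $\SU$ be the sets of dirty and of useful samples in $S$.

\medskip
\noindent{\bfseries Step 1: three counts.}
Condition on everything that precedes a given call. This fixes $B$, so a clean sample $z$ has
\[
\EXP\big[z\trans B^{-1}z\,\ind{w\cdot z\le0}\big]\le C_1s\,\tr B^{-1}\le3C_1s .
\]
By Markov's inequality, it is a rejected mistake with probability at most $3C_1s/L=s/(2C_1)$. It is thus useful and accepted with probability at least $s/(2C_1)$. Since $\eta\le\min\{\nu,\frac12\}$, the call contributes to $\SD$ with probability at most $\nu$, to $S$ with probability at most $C_1s+\nu$, and to $\SU$ with probability at least $s/(4C_1)$. The scalar Chernoff bound (Lemma~\ref{lem:chernoff} with $t=\nu N$) shows that, with probability at least $1-3e^{-\nu N}$,
\begin{equation}\label{eq:counts}
|\SD|\le3\nu N,\qquad|S|\le3C_1(s+\nu)N,\qquad|\SU|\ge\Big(\frac s{16C_1}-3\nu\Big)N .
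\end{equation}

\noindent{\bfseries Step 2: Cauchy--Schwarz.}
Since $d\le\nu N$, we have $2d+|S|\le5C_1(s+\nu)N$. So by Lemma~\ref{lem:filter}, every $T\subseteq S$ satisfies
\begin{equation}\label{eq:cs}
\Big\lVert\sum_{z\in T}z\Big\rVert^2\le|T|\max_{\norm u=1}\sum_{z\in S}(u\cdot z)^2\le|T|\cdot10LC_1(s+\nu)N .
\end{equation}
Taking $T=S$ gives $\norm g^2\le30LC_1^2(s+\nu)^2$.

Next, $w^*\cdot g=\frac1N\sum_{z\in S}\Delta\cdot z$. The clean terms are nonnegative by \eqref{eq:sign}, and the useful ones are at least $s/20$. Bounding the dirty terms by \eqref{eq:cs} with $T=\SD$, we get
\[
w^*\cdot g\ge\frac s{20}\Big(\frac s{16C_1}-3\nu\Big)-s\sqrt{30LC_1\,\nu(s+\nu)}
\ge\frac{s^2}{320C_1}-O\big(s\nu+s^{3/2}\nu^{1/2}\big).
\]
By the weighted AM--GM inequality, the subtracted term is at most $s^2/(640C_1)+O(\nu^2)$. Hence \eqref{eq:g} holds for a large enough $C_2$.
\end{proof}

What remains is the usual analysis of a gradient step. Set
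\begin{equation}\label{eq:params}
\gamma=\frac1{C_2^2},\qquad\beta=\frac1{16C_2^3},\qquad r_k=\sqrt2\,(1-\beta)^{k-1},\qquad\nu_k=\beta r_k .
\end{equation}
Every unit vector within distance $r_k$ of $w^*$ is admissible, because $r_k\le\sqrt2$. Expanding $\norm{w+\gamma g-w^*}^2$ gives the next lemma (Appendix~\ref{app:step}).

\begin{lemma}\label{lem:step}
Suppose that $k=1$ and $w=0$, or that $k\ge2$ and $w$ is a unit vector with $\norm{w-w^*}\le r_{k-1}$. If $g$ is orthogonal to $w$ and satisfies \eqref{eq:g} with $\nu=\nu_k$, then $w'=(w+\gamma g)/\norm{w+\gamma g}$ satisfies $\norm{w'-w^*}\le(1-\beta)r_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the least index with $C_1r_K\le\epsilon$, and put
\begin{equation}\label{eq:N}
c=\frac\beta{2C_1},\qquad N_k=\Big\lceil\frac{d+\ln(3/\delta)+K-k}{\nu_k}\Big\rceil .
\end{equation}
Then $K=O(\log\frac2\epsilon)$ and $r_K\ge\epsilon/(2C_1)$, so $\eta\le c\epsilon\le\nu_k$ for all $k\le K$. Apply Theorem~\ref{thm:phase} with $\nu=\nu_k$ and Lemma~\ref{lem:step} to the phases in turn, each time conditioning on the earlier phases. We obtain $\norm{w_k-w^*}\le r_k$ for all $1\le k\le K$, except with probability
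\[
\sum_{k=1}^K3e^{-\nu_kN_k}\le\delta\sum_{j\ge0}e^{-1-j}<\delta .
\]
In that case Lemma~\ref{lem:wedge} and \eqref{eq:s} give $\err_D(w_K)\le\Pr(w_K\cdot z\le0)\le C_1r_K\le\epsilon$. The number of samples is
\[
\sum_{k=1}^KN_k\le K+\frac1{\nu_K}\sum_{j\ge0}(1-\beta)^j\Big(d+\ln\frac3\delta+j\Big)=O\Big(\frac{d+\log(1/\delta)}\epsilon\Big).
\]
By Lemma~\ref{lem:filter}, $B$ changes at most $2N_k$ times in phase $k$. So the algorithm uses $O(d^3)$ operations per sample on average.
\end{proof}

\section{Learning with Nasty Noise}\label{sec:nasty}

With one batch of nasty samples we lose independence in two places: both $B$ and $w$ may depend on the sample being tested. We deal with $B$ by letting the filter make several passes, and with $w$ by rounding it to a grid.

\subsection{Algorithm}

Request one batch of $N$ samples, and run Algorithm~\ref{alg:main} using this batch in every phase, with two changes.
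\begin{enumerate}
\item Run Algorithm~\ref{alg:filter} with $12L$ in place of $L$. Keeping $S$ and $B$, repeat its loop over the samples not yet accepted until a whole pass accepts nothing. We call this the \emph{multi-pass filter}. It makes at most $N+1$ passes, and Lemma~\ref{lem:filter} applies to it with threshold $12L$.
\item At the end of phase $k$, round each coordinate of $w_k$ to the nearest multiple of $\nu_k/\sqrt d$, and then normalize again. Each of these two operations moves $w_k$ by at most $\nu_k/2$.
\end{enumerate}

\subsubsection{Hyper-parameter setting}

We keep $L=6C_1^2$ and take $C_2$ from Proposition~\ref{prop:nasty} below. With this $C_2$, the parameters in \eqref{eq:params} and \eqref{eq:N} and the index $K$ are defined as before. The batch size is
\[
N=\big\lceil1+\ln(5/\beta)\big\rceil\cdot\max_{k\le K}N_k=O\Big(\frac{d+\log(1/\delta)}\epsilon\Big).
\]

\subsection{Analysis}

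For a fixed $w$, we compare the real run with an imaginary run of the online filter on the original samples. This gives the following (Appendix~\ref{app:nasty}).

\begin{proposition}\label{prop:nasty}
There is an absolute constant $C_2\ge1$ with the following property. Fix an admissible $w$, and let $\nu\ge\eta$ and $\nu N\ge d$. With probability at least $1-2e^{-\nu N}$ over the $N$ original samples, the output of the multi-pass filter satisfies \eqref{eq:g} for every choice of the adversary.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:nasty}]
Let $W_0=\{0\}$. For $k\ge1$, let $W_k$ consist of all results of rounding and normalizing, as in phase $k$, a unit vector within distance $(1-\beta)r_k=r_k-\nu_k$ of $w^*$. These sets do not depend on the samples. The members of $W_k$ are within distance $r_k$ of $w^*$, so they are admissible.

The grid points that give rise to $W_k$ are centers of nonoverlapping cubes of side $\nu_k/\sqrt d$. These cubes lie in the ball of radius $r_k$ about $w^*$, whose volume is at most $(5r_k/\sqrt d)^d$. Hence $|W_k|\le(5/\beta)^d$.

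Apply Proposition~\ref{prop:nasty} with $\nu=\nu_k$ to every $w\in W_{k-1}$, for $k=1,\dots,K$. Since $\nu_kN\ge\nu_kN_k+d\ln(5/\beta)$, the total failure probability is at most $\sum_k2e^{-\nu_kN_k}<\delta$. If nothing fails, then Lemma~\ref{lem:step} and induction give $w_k\in W_k$ for all $k\le K$. As before, $\err_D(w_K)\le C_1r_K\le\epsilon$. The running time is polynomial in $N$, $K$ and $d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A Perceptron with an online quadratic test learns homogeneous halfspaces under isotropic log-concave distributions, with noise tolerance and sample complexity both optimal up to constant factors. A determinant controls the second moment of the accepted samples, so that only three counts per phase need to concentrate. We have not tried to optimize the constants or the running time. It would be interesting to obtain the nearly linear running time of \cite{She23} by an equally short argument.

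\appendix

\section{Choices of Constants}\label{app:constants}

The constants are fixed in the following order, each depending only on earlier ones: $c_0$ and $C_0$ in Lemma~\ref{lem:logconcave}; $C_1$ in Lemma~\ref{lem:wedge}; $L=6C_1^2$; $C_2$ in Theorem~\ref{thm:phase} (or in Proposition~\ref{prop:nasty}, for nasty noise); $\gamma$ and $\beta$ in \eqref{eq:params}; and $c$ in \eqref{eq:N}. The algorithms do not need to know $\eta$ or $D$.

\section{Omitted Proofs from Section~\ref{sec:mal}}\label{app:mal}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $Z_1,\dots,Z_N$ be $\{0,1\}$-valued random variables adapted to a filtration, let $Z$ be their sum, and let $t>0$. If always $\Pr(Z_i=1\mid\text{past})\le p$, then $\Pr(Z>2pN+t)\le e^{-t}$. If always $\Pr(Z_i=1\mid\text{past})\ge p$, then $\Pr(Z<pN/2-t)\le e^{-t}$.
\end{lemma}

\begin{proof}
In the first case $\EXP[e^{Z_i}\mid\text{past}]\le1+(e-1)p\le e^{2p}$, so $\EXP e^{Z}\le e^{2pN}$. In the second case $\EXP[e^{-Z_i}\mid\text{past}]\le1-(1-\frac1e)p\le e^{-p/2}$, so $\EXP e^{-Z}\le e^{-pN/2}$. Now apply Markov's inequality.
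\end{proof}

\subsection{Proof of Lemma~\ref{lem:wedge}}\label{app:wedge}

\begin{proof}
We use the density bounds of Lemma~\ref{lem:logconcave}. If $w=w^*$, then $s=0$ and mistakes have probability zero. If $w=0$, then $s=1$ and $\EXP zz\trans=I$, and $z$ is useful whenever $w^*\cdot x\in[\frac1{20},\frac1{10}]$, which has probability at least $c_0/20$. So let $w$ be a unit vector at angle $\theta\in(0,\frac\pi2]$ from $w^*$.

For the two upper bounds, fix a unit vector $u$ and project $x$ onto $V=\operatorname{span}(w,w^*,u)$, which has dimension $2$ or $3$. A mistake has $(w\cdot x)(w^*\cdot x)\le0$. This confines the polar angle of $x$ in the plane of $w$ and $w^*$ to two arcs of length $\theta$. That region carries a fraction $\theta/\pi\le s/2$ of the integral of any radial function on $V$. Hence
\[
\EXP\big[(1+(u\cdot z)^2)\ind{w\cdot z\le0}\big]\le\frac s2\int_V(1+\norm x^2)\,C_0e^{-\norm x/C_0}\,dx=O(s).
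\]

For the lower bound, use the orthonormal coordinates $x_1=w\cdot x$ and $x_2=\Delta\cdot x/s$, and consider the rectangle
\[
-s/40\le x_1\le0,\qquad1/20\le x_2\le1/10 .
\]
On it $w^*\cdot x=x_1\cos\theta+sx_2>0$, so $z=x$ and $z$ is useful. The rectangle has area $s/800$ and lies within distance $1/9$ of the origin, so its probability is at least $c_0s/800$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
If $k=1$, then $s=1$ and $\nu_1^2=2\beta^2$, so \eqref{eq:g} gives $w^*\cdot g\ge1/(2C_2)$ and $\norm g\le2C_2$. Thus $w^*\cdot w'\ge1/(4C_2^2)\ge2\beta$, and $\norm{w'-w^*}^2\le2-4\beta\le(1-\beta)^2r_1^2$.

If $k\ge2$, then $\norm{w+\gamma g}\ge1$ because $w\cdot g=0$. Normalizing is therefore the projection onto the unit ball, which does not increase the distance to $w^*$. By \eqref{eq:g} and then \eqref{eq:s},
\begin{align*}
\norm{w'-w^*}^2&\le\norm{w-w^*}^2-2\gamma\,w^*\cdot g+\gamma^2\norm g^2\\
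&\le\norm{w-w^*}^2-16\beta s^2+3\nu_k^2\\
&\le(1-8\beta)\,r_{k-1}^2+3\nu_k^2 .
\end{align*}
Taking square roots, $\norm{w'-w^*}\le(1-4\beta)r_{k-1}+2\nu_k\le(1-2\beta)r_{k-1}\le(1-\beta)r_k$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:nasty}}\label{app:nasty}

\begin{proof}[Proof of Proposition~\ref{prop:nasty}]
Step~2 in the proof of Theorem~\ref{thm:phase} is deterministic, and replacing $L$ by $12L$ there changes only $C_2$. So it suffices to prove \eqref{eq:counts}, where the dirty samples are now the overwritten ones.

The bound on $|\SD|$ is immediate. By Lemmas~\ref{lem:wedge} and~\ref{lem:chernoff}, except with probability $e^{-\nu N}$, at most $(2C_1s+\nu)N$ original samples are mistakes of $w$. The adversary adds at most $\nu N$ more, which gives the bound on $|S|$.

To bound $|\SU|$, imagine running the one-pass Algorithm~\ref{alg:filter} with threshold $L$ on the original samples, skipping those that are not useful. Let $U$ be the set it accepts. As in Step~1 of the same proof, each sample joins $U$ with conditional probability at least $s/(2C_1)$. So $|U|\ge(s/(4C_1)-\nu)N$, except with probability $e^{-\nu N}$. Neither exceptional event involves the adversary.

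Now let $B$ be the final matrix of the real run. Lemma~\ref{lem:filter}, applied to both runs, gives
\[
\sum_{z\in U}z\trans B^{-1}z\le2L(2d+|U|)\tr B^{-1}\le6L(2d+|U|).
\]
So at most $d+|U|/2$ members of $U$ have $z\trans B^{-1}z>12L$. Every other member of $U$ was either overwritten or accepted in the real run, because the last pass accepted nothing. Therefore
\[
|\SU|\ge\frac{|U|}2-d-\nu N\ge\Big(\frac s{16C_1}-3\nu\Big)N.\qedhere
\]
\end{proof}

\section{Properties of Isotropic Log-Concave Distributions}\label{app:logconcave}

\begin{lemma}\label{lem:logconcave}
There are absolute constants $c_0,C_0>0$ for which the following holds. Under Assumption~\ref{as:x}, the orthogonal projection of $D$ onto a subspace of dimension $m$ is isotropic log-concave, and its density $f$ satisfies:
\begin{enumerate}
\item if $m\in\{1,2\}$, then $f(x)\ge c_0$ whenever $\norm x\le1/9$;
\item if $m\in\{2,3\}$, then $f(x)\le C_0e^{-\norm x/C_0}$ for all $x$.
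\end{enumerate}
\end{lemma}

The statement about projections and Part~1 are from Lov\'asz and Vempala~\cite{LV07}. Part~2 is from Klivans, Long and Tang~\cite{KLT09}. All three are collected, with explicit constants, in \cite[Lemma~2]{BL13}.

\end{document}
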